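# The Exact Dimension-Free Accuracy of Finite-Difference Descent in γ-Convex Problems with Partially Separable Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $F=\phi+\Delta$ in $k$ variables from values of $F$. The function $\phi$ is $l$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/l>1$. The perturbation $\Delta$ is bounded by $\gamma$ and is a sum of arbitrary functions of at most $r$ variables each. We show that a finite-difference gradient method, with a step selected separately in each coordinate, makes the error in $\phi$ smaller than any number above
$$\gamma\,(\kappa-1)\,r\cot\frac{\pi}{4r}$$
in every dimension. For fixed $r,\kappa$ and $k\to\infty$, no randomized method with $e^{o(k)}$ evaluations guarantees a smaller error. For $\kappa\ge2$ and sufficiently large polynomial budgets that are subexponential in $k$, the minimax error is $\gamma\min\{r^2\kappa,\sqrt{k\kappa},k\}$ up to logarithmic factors. The lower bounds assume that the ball known to contain the minimizer is not too small.

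**Key words.** Global optimization, finite differences, coordinate descent, partial separability, bounded perturbations, minimax error.

## 1. Introduction

We study the multiextremal problem
$$F(x)=\phi(x)+\Delta(x)\to\inf_{x\in E_k},\tag{1}$$
where $E_k$ is the Euclidean space with coordinate vectors $e_1,\dots,e_k$. Only values of $F$ are available.

DEFINITION 1.1. For $l<L$, the class $\mathcal S(l,L)$ consists of the differentiable functions $\phi$ on $E_k$ for which $\phi-l\|\cdot\|^2/2$ and $L\|\cdot\|^2/2-\phi$ are convex. □

Following Zavriev [1], we call (1) *γ-convex structured* if $\phi\in\mathcal S(l,L)$ with $0<l<L$, and $|\Delta|\le\gamma$ everywhere. This is assumed throughout, with $\gamma>0$. The function $\phi$ is the *skeleton*, $x^*$ is its minimizer, $\phi^*=\phi(x^*)$, and $\kappa=L/l$. The errors $\phi(x)-\phi^*$ and $F(x)-\inf F$ differ by at most $2\gamma$.

Zavriev proved that finite-difference gradient descent and coordinate descent solve such problems globally, with error of order $k\kappa\gamma$. Later randomized methods attain the orders $k\gamma$ [2] and $\sqrt{k\kappa}\,\gamma$ [3] with polynomially many evaluations. The lower bounds of [3–5] show that growth with $k$ is unavoidable for general perturbations.

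In large problems, however, the roughness often comes from terms that involve few variables, as in the partially separable functions of Griewank and Toint [6].

DEFINITION 1.2. A function on $E_k$ has *order $r$* if it is a finite sum of Borel functions, each depending on at most $r$ coordinates. □

The oscillating part of the Rastrigin function has order 1. A sum of pair potentials of particles in three-dimensional space has order 6. We require no continuity of the terms and no bound on their number or individual sizes. The skeleton may couple all the variables.

DEFINITION 1.3. Fix $l,L,\gamma,r$ and a radius
$$R\ge 2r\sqrt{\gamma L}/l.\tag{2}$$
A γ-convex structured problem is *admissible* if $\Delta$ has order $r$ and $\|x^*\|\le R$. A *method* evaluates $F$ exactly at $N\ge1$ adaptively chosen points of $E_k$ and returns a point $\hat x$. It may be randomized and may know all the parameters. The *minimax error* $\mathcal E(k,r,N)$ is the infimum of those $\varepsilon$ for which some method achieves $\phi(\hat x)-\phi^*\le\varepsilon$ with probability at least $2/3$ on every admissible problem. □

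Condition (2) is used only for lower bounds. Put
$$s_r=r\cot\frac{\pi}{4r},\qquad\text{so that}\quad s_1=1,\quad s_2=2+2\sqrt2,\quad r^2\le s_r\le 4r^2/\pi .$$
Our results are the following.

(i) In every dimension, a deterministic finite-difference method guarantees any error above $\gamma(\kappa-1)s_r$. It knows neither $r$ nor which variables interact (Section 3).

(ii) This value is exact. If the parameters of Definition 1.3 are fixed, $N_k/(k\ln k)\to\infty$ and $\ln N_k=o(k)$, then
$$\lim_{k\to\infty}\mathcal E(k,r,N_k)=\gamma\,(\kappa-1)\,r\cot\frac{\pi}{4r}.\tag{3}$$
Thus local descent is asymptotically optimal among all global optimization methods for this class (Section 5).

(iii) For $\kappa\ge2$ and $\ln(40kN)\le ck$, we prove a lower bound that is uniform in all parameters. For sufficiently large polynomial budgets it shows, together with (i) and [2, 3], that $\mathcal E$ equals $\gamma\min\{r^2\kappa,\sqrt{k\kappa},k\}$ up to logarithmic factors (Section 6).

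Section 2 estimates the oscillation of $\Delta$ along coordinate lines. It uses the symmetrization argument that bounds sensitivity by degree for functions on the discrete cube [7, 8]. The constant $s_r$ is known from Markov-type inequalities on convex bodies [9].

The step selection in Section 3 is a variant of Lepskii's rule from statistics [10]. Differences at several scales are used in implicit filtering [11], and an adaptive step for a known noise level is constructed in [12]. Here the relevant noise level is unknown and differs between coordinates. For additive objectives under *random* noise, the separable structure gives no comparable reduction of dimension [13].

Section 4 treats a version of coordinate descent, for which $k$ in Zavriev's estimate is replaced by $r^2$. Coordinate descent with a separable nonsmooth term was studied in [14], and polling over geometric scales in [15].

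The lower bounds use the usual hiding argument [3–5]. The new difficulty is to hide the minimizer with a perturbation that has order $r$ and is bounded on the whole space.

## 2. Perturbations of Order r along Coordinate Lines

Let $T_r$ be the Chebyshev polynomial, and put
$$p_r(\lambda)=-T_r\big(z-(1+z)\lambda\big),\qquad z=\cos(\pi/2r).$$
Then $p_r(0)=0$, $|p_r|\le1$ on $[0,1]$, and $p_r'(0)=(1+z)r/\sin(\pi/2r)=s_r$. We recall the classical extremal property of this polynomial.

LEMMA 2.1. *If $p$ is a polynomial of degree at most $r$, $p(0)=0$ and $|p|\le1$ on $[0,1]$, then $|p'(0)|\le s_r$.*

*Proof.* There are points $0<\lambda_1<\dots<\lambda_r=1$ with $p_r(\lambda_j)=(-1)^{j-1}$. Interpolating $p(\lambda)/\lambda$ at these points gives
$$p'(0)=\sum_j c_jp(\lambda_j),\qquad c_j=\frac1{\lambda_j}\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}.$$
The sign of $c_j$ is $(-1)^{j-1}$. Hence $|p'(0)|\le\sum_j|c_j|=p_r'(0)$. □

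Let $G$ have order $r$, and fix $x,t\in E_k$. Let $\xi_1,\dots,\xi_k$ be independent, equal to 1 with probability $\lambda$ and to 0 otherwise. Set
$$P_{G,t}(\lambda)=\mathbb E\,G\Big(x+\sum_i\xi_it_ie_i\Big).$$
Each term of $G$ involves at most $r$ of the $\xi_i$, so $P_{G,t}$ is a polynomial of degree at most $r$. Two or more of the $\xi_i$ equal 1 with probability $O(\lambda^2)$. Therefore
$$P_{G,t}(0)=G(x),\qquad P_{G,t}'(0)=\sum_i\big(G(x+t_ie_i)-G(x)\big).\tag{4}$$

Denote by $\omega_i(x)$ the supremum minus the infimum of $\Delta$ on the line $x+\mathbb Re_i$.

LEMMA 2.2. *If $\Delta$ has order $r$, then $\sum_i\omega_i(x)\le2\gamma s_r$ for every $x$.*

*Proof.* Apply Lemma 2.1 to $(P_{\Delta,t}-P_{\Delta,t'})/2\gamma$. By (4),
$$\sum_i\big(\Delta(x+t_ie_i)-\Delta(x+t_i'e_i)\big)\le2\gamma s_r.$$
Take the supremum over $t$ and $t'$. □

## 3. Global Optimization Properties of the Gradient Method with Adaptive Differences

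Fix $0<\theta<1$, $h_0>0$ and the steps $h_j=h_0\theta^{-j}$, $j=0,\dots,J$. Put $c_\theta=(\sqrt\theta+1/\sqrt\theta)^2/4$, and define
$$d_{ij}(x)=\frac{F(x+h_je_i)-F(x-h_je_i)}{2h_j},\qquad I_{ij}(x)=\Big\{a\in\mathbb R:\ |a-d_{ij}(x)|\le\frac{(L-l)h_j}{4}\Big\}.$$

AFDG ALGORITHM (AFDGA). Obtain $g_i(x)$ by projecting the number 0 successively onto $I_{i0}(x),I_{i1}(x),\dots,I_{iJ}(x)$. With $g=(g_1,\dots,g_k)$, set
$$x^{n+1}=x^n-g(x^n)/L,\qquad n=1,2,\dots$$

One iteration uses $2k(J+1)$ values of $F$.

LEMMA 3.1. *If $h_J^2\ge2\gamma/(L-l)$, then*
$$\big(g_i(x)-\partial_i\phi(x)\big)^2\le c_\theta(L-l)\,\omega_i(x)+(L-l)^2h_0^2 .$$

*Proof.* Write $a=\partial_i\phi(x)$ and $\omega=\omega_i(x)$. Both numbers $\phi(x\pm he_i)-\phi(x)\mp ah$ lie in $[lh^2/2,Lh^2/2]$. Hence
$$|d_{ij}(x)-a|\le(L-l)h_j/4+\omega/2h_j .$$
So $I_{ij}$ contains a point within $\omega/2h_j$ of $a$, and all its points are within
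$$\delta_j=(L-l)h_j/2+\omega/2h_j$$
of $a$.

After the projection onto $I_{ij}$, the current number lies in $[a-\delta_j,a+\delta_j]$. Every later interval meets this segment, because the steps increase. The projection onto such an interval maps the segment into itself. Thus $|g_i(x)-a|\le\min_j\delta_j$.

Let $h_*=\sqrt{\omega/(L-l)}\le h_J$. If $h_*<h_0$, then $\delta_0\le(L-l)h_0$. Otherwise some $h_j/h_*$ lies in $[\sqrt\theta,1/\sqrt\theta]$, and then $\delta_j^2\le c_\theta(L-l)\omega$. □

THEOREM 3.2. *Let $\Delta$ have order $r$, and let $h_J^2\ge2\gamma/(L-l)$. Then every trajectory of AFDGA satisfies*
$$\phi(x^{n+1})-\phi^*\le c_\theta\,\gamma(\kappa-1)s_r+\frac{k(L-l)^2h_0^2}{2l}+\Big(1-\frac1\kappa\Big)^n\big(\phi(x^1)-\phi^*\big).$$

*Proof.* By Lemmas 2.2 and 3.1, at every point
$$\|g-\nabla\phi\|^2\le\varepsilon_1^2:=2c_\theta(L-l)\gamma s_r+k(L-l)^2h_0^2 .$$
The quadratic upper bound on $\phi$ gives
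$$\phi(x^{n+1})\le\phi(x^n)-\frac{\|\nabla\phi(x^n)\|^2}{2L}+\frac{\varepsilon_1^2}{2L}.\tag{5}$$
Use $\|\nabla\phi\|^2\ge2l(\phi-\phi^*)$ and sum the geometric series. The constant terms contribute at most $\varepsilon_1^2/2l$. □

COROLLARY 3.3. *Fix $l,L,\gamma,r,R$ and $\delta>0$. With $O(k\ln 2k)$ evaluations, AFDGA achieves the error $\gamma(\kappa-1)s_r+\delta$ on every admissible problem.*

*Proof.* Take $x^1=0$, so that $\phi(x^1)-\phi^*\le LR^2/2$. Take $\theta$ close to 1, $h_0$ a small multiple of $k^{-1/2}$, and $n$ a large constant. Then $J=O(\ln 2k)$ suffices. □

REMARK 3.4. Lemma 3.1 and (5) hold for negative $l$ as well. If $\phi$ is only bounded below and has an $L$-Lipschitz gradient, then AFDGA with $l=-L$ gives
$$\min_{j\le n}\|\nabla\phi(x^j)\|^2\le4c_\theta L\gamma s_r+4kL^2h_0^2+2L\big(\phi(x^1)-\inf\phi\big)/n .$$
This is a dimension-free estimate for nonconvex skeletons, which are discussed in [1, Section 6]. □

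## 4. Global Optimization Properties of Multiscale Coordinate Descent

The next algorithm uses the same steps, but it only compares values of $F$.

MCD ALGORITHM (MCDA). Put $x^1=0$. Let $x^{n+1}$ minimize $F$ among $x^n$ and the points $x^n\pm h_je_i$, $1\le i\le k$, $0\le j\le J$.

ASSUMPTION 4.1. *One of the following holds.*

(a) *$\Delta$ has order $r$. In this case put $A=2r^2$ and $L'=L$.*

(b) *$F$ has order $r$. In this case put $A=20r^2$ and $L'=2L$.* □

The order condition in (b) can be checked without knowing the skeleton.

LEMMA 4.2. *Under Assumption 4.1, for all $x,t\in E_k$,*
$$\sum_i\big(F(x+t_ie_i)-F(x)\big)\le\langle\nabla\phi(x),t\rangle+L'\|t\|^2/2+A\gamma .$$

*Proof.* (a) Markov's inequality on $[0,1]$ gives $P_{\Delta,t}'(0)\le2r^2\gamma$. Use (4) and add the quadratic upper bounds for $\phi(x+t_ie_i)$.

(b) The function
$$q(\lambda)=\big(P_{F,t}(\lambda)-F(x)\big)/\lambda-\langle\nabla\phi(x),t\rangle$$
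is a polynomial of degree at most $r-1$. Comparing $F$ with $\phi$ gives $|q(\lambda)|\le2\gamma/\lambda+L\|t\|^2/2$ on $(0,1]$.

Take $\lambda_0=\tanh^2(1/2r)$, so that $1/\lambda_0\le5r^2$. By Chebyshev's bound on the growth of a polynomial outside an interval,
$$|q(0)|\le T_{r-1}\Big(\frac{1+\lambda_0}{1-\lambda_0}\Big)\max_{[\lambda_0,1]}|q|=\cosh\Big(\frac{r-1}r\Big)\max_{[\lambda_0,1]}|q|\le20r^2\gamma+L\|t\|^2 .$$
Now use (4). □

THEOREM 4.3. *Let Assumption 4.1 hold, and let $h_J^2\ge\|x^*\|^2+4\gamma/L$. Then every trajectory of MCDA satisfies*
$$\lim_{n\to\infty}F(x^n)-\inf F\le2\gamma+\frac{c_\theta L'}{l}\Big(A\gamma+\frac{kL'h_0^2}2\Big).$$

*Proof.* The values $F(x^n)$ do not increase, so they converge, and $\phi(x^n)\le\phi(0)+2\gamma$. Hence $t^*=-\nabla\phi(x^n)/L'$ satisfies
$$\|t^*\|^2\le2(\phi(x^n)-\phi^*)/L\le h_J^2 .$$
Round each $t_i^*$ to the nearest $t_i\in\{0,\pm h_0,\dots,\pm h_J\}$. Then
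$$(t_i-t_i^*)^2\le\Big(\frac{1-\theta}{1+\theta}\Big)^2t_i^{*2}+h_0^2=\Big(1-\frac1{c_\theta}\Big)t_i^{*2}+h_0^2 .$$
The best move is at least as good as the average of the $k$ moves $t_ie_i$. So Lemma 4.2 gives
$$k\big(F(x^{n+1})-F(x^n)\big)\le-\frac{\|\nabla\phi(x^n)\|^2}{2c_\theta L'}+A\gamma+\frac{kL'h_0^2}2 .$$
Insert $\|\nabla\phi(x^n)\|^2\ge2l(F(x^n)-\inf F-2\gamma)$ and let $n\to\infty$. □

In case (a) the bound tends to $2\gamma(r^2\kappa c_\theta+1)$ as $h_0\to0$. This is the estimate of [1, Theorem 5.1] with $r^2$ in place of $k$.

## 5. Optimality of Finite-Difference Descent in High Dimension

Let $v$ be a random parameter with finitely many values. Suppose that an admissible problem $(\phi_v,\Delta_v)$ is defined on an event $\Omega$. Given a nonrandom function $F_0$ and a number $\varepsilon$, call a point $x$ *hidden* if $\Omega$ occurs and
$$\phi_v(x)+\Delta_v(x)=F_0(x),\qquad \phi_v(x)-\phi_v^*\ge\varepsilon .$$

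LEMMA 5.1. *If every fixed $x$ is hidden with probability at least $1-1/(2N+2)$, then $\mathcal E(k,r,N)\ge\varepsilon$.*

*Proof.* Run a method on $F_0$. Its $N$ queries and its output are independent of $v$, so all of them are hidden with probability at least $1/2$. In that case the run on $\phi_v+\Delta_v$ is identical, and its error is at least $\varepsilon$. Hence, on some admissible problem, the error is at least $\varepsilon$ with probability at least $1/2$. □

The next lemma deepens the minimum of a convex function and leaves its values unchanged on a large set. It uses the conjugation device of smooth convex interpolation [16]. Put $D=L-l$.

LEMMA 5.2. *Let $0<D'<D$, $\Gamma\in\mathcal S(0,D')$ and $\tau>0$. Put*
$$b=\frac1{2D'}-\frac1{2D},\qquad u=-\nabla\Gamma(0),\qquad y(x)=\nabla\Gamma(x)+u .$$
*There is $\phi\in\mathcal S(l,L)$ with*
$$\|x^*\|\le\|u\|/l,\qquad\phi^*\le\Gamma(0)+\tau-\|u\|^2/2l,$$
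*such that $\phi(x)=\Gamma(x)+l\|x\|^2/2$ whenever*
$$\langle y(x),u\rangle\le l\big(\tau+b\|y(x)\|^2\big).\tag{6}$$

*Proof.* Let $Q(z)=\Gamma(0)+\tau-\langle u,z\rangle+D\|z-u/l\|^2/2$, and denote convex conjugation by $\star$. The function $\max\{\Gamma^\star,Q^\star\}$ is proper, closed and $(1/D)$-strongly convex. So its conjugate $\Gamma_1$ belongs to $\mathcal S(0,D)$, and $\Gamma_1\le\min\{\Gamma,Q\}$. Put $\phi=\Gamma_1+l\|\cdot\|^2/2$. Evaluating at $u/l$ gives the bound on $\phi^*$.

Fix $x$, and let $p=\nabla\Gamma(x)$ and $y=y(x)$. The standard inequality for smooth convex functions [17, Theorem 2.1.5] reads $\Gamma(0)\ge\Gamma(x)-\langle p,x\rangle+\|y\|^2/2D'$. Thus
$$\Gamma^\star(p)\ge\frac{\|y\|^2}{2D'}-\Gamma(0),\qquad Q^\star(p)=\frac{\langle y,u\rangle}l+\frac{\|y\|^2}{2D}-\Gamma(0)-\tau .$$
Under (6) we have $Q^\star(p)\le\Gamma^\star(p)$, and so $\Gamma_1(x)\ge\langle p,x\rangle-\Gamma^\star(p)=\Gamma(x)$.

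In particular, $\Gamma_1$ touches $\Gamma$ from below at 0. Hence $\nabla\phi(0)=-u$, which gives $\|x^*\|\le\|u\|/l$. □

From now on, $\sigma:\mathbb R\to[0,1]$ is a fixed smooth even function, equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$.

THEOREM 5.3. *Fix $l,L,\gamma,r,R$ as in Definition 1.3, and let $\delta>0$. There are $c>0$ and $k_0$ such that*
$$\mathcal E(k,r,N)\ge\gamma(\kappa-1)s_r-\delta\qquad\text{for all }k\ge k_0,\ N\le e^{ck}.$$

*Proof.* We build $\Delta$ from $p_r$ and spread it over random coordinates at many separated scales. A fixed query can excite only a small part of it. So the query sees the steep initial slope of $p_r$, while the rest of $p_r$ keeps $\Delta$ bounded.

Let $q(\lambda)=p_r(\lambda)/\lambda$, a polynomial with $q(0)=s_r$. Fix $\eta\in(0,1/4)$ so small that $0<q(\eta)\le2r^2$. Constants $C$ in this proof may depend on $\eta,r,l,L,\gamma$. They do not depend on $k$, on $x$, or on the parameters $\nu,J$ chosen below.

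*Step 1: one-dimensional profiles.* Put $\beta=\sqrt{2(1-\eta)}$. There is a smooth odd function $\psi$ with compact support such that
$$|\psi|\le1,\qquad|\psi''|\le1,\qquad\psi(t)=\beta t\ \text{ near }0 .$$
To construct it, use the slope $\beta$ on $[0,\eta/\beta]$. Continue with second derivative $-1$ until the slope vanishes, which happens at height 1. Descend to zero along an arc of $(1+\cos t)/2$. Extend oddly and convolve with a narrow even mollifier.

Choose $A\ge2$ so large that the functions $\psi''(t/A^j)$, $j\in\mathbb Z$, have disjoint supports. Put
$$\chi=\sqrt{\eta^2+(1-\eta^2)\psi^2}-\eta .$$
This function is smooth, and $(1-\eta^2)\psi^2=\chi(\chi+2\eta)$. Therefore
$$0\le\chi\le1-\eta,\qquad\chi\le|\psi|\le\eta+\chi,\qquad\psi^2+(\chi')^2\le C\chi.\tag{7}$$

*Step 2: the perturbation.* Let $w_1,\dots,w_k$ be independent. For $j=1,\dots,J$, let $w_i=A^{2j}/k$ with probability $(1-\eta)A^{-2j}/J$, and otherwise let $w_i=0$. Then $\mathbb E\sum_iw_i=1-\eta$. In Steps 2–4 we work on the event
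$$\Omega=\Big\{1-2\eta\le\sum_iw_i\le1\Big\}.$$
Define $h>0$ by $\gamma q(\eta)/h^2=(1-2\eta)D$, and put
$$U(x)=\sum_{w_i>0}w_i\,\psi\Big(\frac{x_i}{h\sqrt{w_i}}\Big),\qquad V(x)=\sum_{w_i>0}w_i\,\chi\Big(\frac{x_i}{h\sqrt{w_i}}\Big),\qquad\Delta=\gamma\,U\,q(\eta+V).$$
The function $\Delta$ is a polynomial of degree at most $r$ in two functions of order 1, so it has order $r$. By (7), $|U|\le\eta+V\le1$. Hence $|\Delta|\le\gamma|p_r(\eta+V)|\le\gamma$.

Differentiation, (7) and the Cauchy–Schwarz inequality also give
$$\|\nabla U\|+\|\nabla^2U\|+\|\nabla^2V\|\le C,\qquad U^2+\|\nabla V\|^2\le CV.\tag{8}$$

*Step 3: the function seen by the method.* Define $f$ by $f(0)=f'(0)=0$ and
$$f''(t)=\eta D+(1-2\eta)D\sum_{j=1}^J\max\Big\{0,\ \psi''\Big(\frac{t\sqrt k}{hA^j}\Big)\Big\}.$$
The function $F_0(x)=l\|x\|^2/2+\sum_if(x_i)$ is nonrandom and nonnegative. Put
$$\Gamma_0(x)=\sum_if(x_i)-\gamma q(\eta)U(x).$$
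If $w_i=A^{2j}/k$, then $\partial_i^2\Gamma_0=f''(x_i)-(1-2\eta)D\,\psi''(x_i\sqrt k/hA^j)$. The supports are disjoint, so the Hessian of $\Gamma_0$ is diagonal with entries in $[\eta D,(1-\eta)D]$.

*Step 4: the skeleton.* For $0<\nu\le1$ put
$$B(s)=\big(q(\eta+s)-q(\eta)\big)\sigma(s/\nu),\qquad Z=U\,B(V),\qquad\Gamma=\Gamma_0-\gamma Z .$$
The function $B$ vanishes for $s\ge\nu$, and $|B|\le C\nu$, $|B'|\le C$, $|B''|\le C/\nu$. We have
$$\nabla^2Z=B\nabla^2U+B'\big(\nabla U\nabla V^{\mathsf T}+\nabla V\nabla U^{\mathsf T}+U\nabla^2V\big)+UB''\,\nabla V\nabla V^{\mathsf T}.$$
By (8), $\|\nabla^2Z\|\le C\sqrt\nu$ and $\|\nabla Z\|\le C\nu$ on all of $E_k$.

Also $\Gamma(0)=0$ and $\nabla Z(0)=0$. So $u=-\nabla\Gamma(0)$ has coordinates $u_i=\gamma q(\eta)\beta\sqrt{w_i}/h$, and
$$2\gamma Dq(\eta)(1-2\eta)^3\le\|u\|^2\le4r^2\gamma L.\tag{9}$$

Put $\tau=\eta\gamma$. Fix $\nu$ so small that
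$$\gamma\|\nabla^2Z\|\le\eta D/2,\qquad\gamma\|\nabla Z\|\,\|u\|\le l\tau/2,\qquad|\Delta|\le\eta\gamma\ \text{ wherever }V\le\nu .$$
The last requirement can be met by (8). Then $\Gamma\in\mathcal S(\eta D/2,D')$ with $D'=(1-\eta/2)D$. Let $\phi$ be given by Lemma 5.2. By (2) and (9), the problem $(\phi,\Delta)$ is admissible.

Since $\Gamma$ is strongly convex and $\Gamma_0$ has a diagonal Hessian,
$$\|y(x)\|\ge\frac{\eta D}2\|x\|,\qquad\langle y(x),u\rangle\le C\sum_i\sqrt{w_i}\,|x_i|+\frac{l\tau}2 .$$
Fix $\zeta>0$, independent of $k$ and $J$, such that $C\zeta s\le l\tau/2+lb(\eta Ds/2)^2$ for all $s\ge0$. Suppose that
$$V(x)\le\nu/2,\qquad\sum_i\sqrt{w_i}\,|x_i|\le\zeta\|x\|.\tag{10}$$
The second inequality implies (6). The first gives $\Gamma(x)=\sum_if(x_i)-\Delta(x)$. Therefore $\phi(x)=F_0(x)-\Delta(x)\ge-\eta\gamma$. By Lemma 5.2 and (9), the point $x$ is hidden with
$$\varepsilon=\gamma\big((\kappa-1)q(\eta)(1-2\eta)^3-2\eta\big).$$

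*Step 5: the probability of (10).* The function $\chi$ has compact support and $\chi(t)\le C|t|$. So $\sum_{j\ge1}\chi(t/A^j)\le C$ for all $t$. Hence, for every fixed $x$,
$$\mathbb EV(x)\le\frac1{kJ}\sum_i\sum_j\chi\Big(\frac{x_i\sqrt k}{hA^j}\Big)\le\frac CJ,\qquad\mathbb E\sum_i\sqrt{w_i}\,|x_i|\le\frac{\sum_jA^{-j}}{J\sqrt k}\sum_i|x_i|\le\frac{\|x\|}J .$$
Fix $J$ with $C/J\le\nu/4$ and $1/J\le\zeta/2$.

The independent summands of $\sum_iw_i$ and of $V(x)$ lie in $[0,A^{2J}/k]$. Those of $\sum_i\sqrt{w_i}|x_i|$ lie in $[0,A^J|x_i|/\sqrt k]$. By Hoeffding's inequality, $\Omega$ and (10) hold with probability at least $1-4e^{-2ck}$, where $c>0$ is independent of $x$ and $k$.

Lemma 5.1 now gives $\mathcal E\ge\varepsilon$ for large $k$ and $N\le e^{ck}$. Finally, $\varepsilon\to\gamma(\kappa-1)s_r$ as $\eta\to0$. □

Corollary 3.3 and Theorem 5.3 together give the main result.

THEOREM 5.4. *Fix $l,L,\gamma,r,R$ as in Definition 1.3. If $N_k/(k\ln k)\to\infty$ and $\ln N_k=o(k)$, then the limit formula (3) holds, and AFDGA attains this limit.* □

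## 6. The Minimax Error for Varying Order and Condition Number

The threshold $k_0$ in Theorem 5.3 grows rapidly with $r$ and $\kappa$. A different construction gives a uniform estimate. In this section $C$ and $c$ denote positive absolute constants, and
$$\Lambda=\ln(40kN).$$
We choose $\sigma$ with $|\sigma^{(s)}|\le C^{s+1}(s!)^2$ for all $s$, as the usual construction from $e^{-1/t}$ allows. We now write $\psi(t)=t\sigma(t)$ and put $K=256$.

LEMMA 6.1. *Let $\rho\ge4$ and $0<a\le1$, and put*
$$\Phi_a(\lambda^+,\lambda^-,\mu)=K\,\psi\Big(\frac{\rho a(\lambda^+-\lambda^-)}K\Big)\,\sigma\Big(\frac{\rho a^2(\lambda^++\lambda^-)}K\Big)\,\sigma(\rho\mu).$$
*There is a polynomial $P_a$ of total degree at most $C_0\sqrt\rho\ln^2\rho$ such that $P_a-\Phi_a$ and its partial derivatives of orders 1 and 2 are bounded by $1/\rho$ on $[0,1]^3$. Here $C_0\ge1$ is absolute.*

*Proof.* Put $\Theta(\vartheta)=\Phi_a(\cos^2\vartheta_1,\cos^2\vartheta_2,\cos^2\vartheta_3)$. On the support of $\Theta$,
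$$a\sqrt\rho\,|\cos\vartheta_i|\le\sqrt K\quad(i=1,2),\qquad\sqrt\rho\,|\cos\vartheta_3|\le1 .$$
Hence, on this support, the arguments of the three factors have first derivatives in $\vartheta_i$ bounded by $2\sqrt\rho$. Their derivatives of order $s\ge2$ are bounded by $2^{s-1}\rho\le2\rho^{s/2}$. The formulas of Faà di Bruno and Leibniz give
$$|\partial_i^s\Theta|\le C^{s+1}(s!)^2\rho^{s/2}.$$

The function $\Theta$ is even and $\pi$-periodic in each variable. So $\Theta=\sum_\nu c_\nu\prod_i\cos2\nu_i\vartheta_i$, where $\nu$ runs over triples of nonnegative integers. Write $|\nu|=\max_i\nu_i$. Integrating by parts $s=\lfloor c(|\nu|/\sqrt\rho)^{1/2}\rfloor$ times gives
$$|c_\nu|\le C\exp\big(-c(|\nu|/\sqrt\rho)^{1/2}\big).$$

In the original variables the series is
$$\Phi_a=\sum_\nu c_\nu\,T_{\nu_1}(2\lambda^+-1)\,T_{\nu_2}(2\lambda^--1)\,T_{\nu_3}(2\mu-1).$$
By Markov's inequality, for $\nu\ne0$ each product and its derivatives of orders 1 and 2 are bounded by $4|\nu|^4$. The terms with $|\nu|>d$ therefore contribute at most
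$$C\rho^{7/2}\exp\big(-c(d/\sqrt\rho)^{1/2}\big).$$
Truncate at $d=C\sqrt\rho\ln^2\rho$ with $C$ large. □

LEMMA 6.2. *There are absolute constants $c_0>0$ and $\rho_0$, a power of 4, with the following property. Let $\kappa\ge2$, $\rho=4^n\ge\rho_0$ and $\kappa\rho^2\Lambda\le c_0k$.*

(1) *If $r\ge C_0\sqrt\rho\ln^2\rho$, then $\mathcal E(k,r,N)\ge c\gamma\kappa\rho/\ln\rho$.*

(2) *For every $r\ge1$, $\mathcal E(k,r,N)\ge c\gamma\kappa$.*

*Proof.* Replacing $F(x)$ by $aF(x/s)$ multiplies $l,L$ by $a/s^2$, and multiplies $\gamma$ and the error by $a$. It preserves $\kappa$ and the inequality $\|x^*\|\le2r\sqrt{\gamma L}/l$. So we may assume $D=8$ and choose $\gamma$ freely, provided we verify this inequality. Then $8/\kappa\le l\le16/\kappa$. Below, $\rho_0$ is taken large enough and $c_0$ small enough.

*Step 1: functions of order 1.* Put $m=\rho\Lambda$. Let $v_1,\dots,v_k$ be independent, equal to $+1$ and to $-1$ with probability $m/2k$ each, and to 0 otherwise. Put
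$$S=\{i:v_i\ne0\},\qquad\Omega=\{m/2\le|S|\le2m\}.$$
Let $\bar x$ be the projection of $x$ onto $[-1,1]^k$. A subscript $S$ denotes restriction to the coordinates in $S$.

We split $\psi$ by magnitude, as is done in quantum mean estimation [18]. For $0\le j\le n$ let $a_j=2^{-j}$, and put
$$\psi_j(t)=t\big(\sigma(t/a_j)-\sigma(2t/a_j)\big),\qquad\chi_j(t)=1-\sigma(4t/a_j)\qquad(j<n),$$
$$\psi_n(t)=t\sigma(t/a_n),\qquad\chi_n(t)=1 .$$
Then $\sum_j\psi_j=\psi$ and $|\psi_j(t)|\le\min\{|t|,a_j\chi_j(t)\}$. Define
$$U_j=\sum_iv_i\psi_j(x_i),\qquad U=\sum_jU_j,\qquad V_j=a_j^2\sum_{i\in S}\chi_j(x_i),$$
$$\lambda_j^\pm=\frac{V_j/a_j^2\pm U_j/a_j}{4m},\qquad\mu=\frac1k\sum_i\big(x_i^2\sigma(x_i)+1-\sigma(x_i)\big).$$
These functions are smooth, have order 1, and depend on $x$ only through $\bar x$. The function $\mu$ is nonrandom. On $\Omega$ we have $\lambda_j^\pm,\mu\in[0,1]$ and
$$\|\bar x\|^2\le k\mu\le4\|\bar x\|^2,\qquad V_j\le64\|\bar x_S\|^2\ \ (j<n),\qquad V_n\le2\Lambda.\tag{11}$$

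*Step 2: the perturbation.* Put $w=\sigma(\rho\mu)$ and
$$\Delta_1=2\Lambda\sum_jP_{a_j}(\lambda_j^+,\lambda_j^-,\mu),\qquad Z=2\Lambda\sum_j(P_{a_j}-\Phi_{a_j})(\lambda_j^+,\lambda_j^-,\mu),\qquad\Delta_2=Uw+Z .$$
In case (1), $\Delta_1$ has order $r$. On $\Omega$ it satisfies $|\Delta_1|\le2(K+1)(n+1)\Lambda$, and we take this number as $\gamma$. By the definitions,
$$\Delta_1-Z=\sum_j2K\Lambda\,\psi\Big(\frac{U_j}{2K\Lambda}\Big)\,\sigma\Big(\frac{V_j}{2K\Lambda}\Big)\,w.\tag{12}$$

Fix $x$. By Bernstein's inequality, a sum of independent centered variables bounded by 1, with total variance at most $s$, exceeds $s+2\Lambda$ with probability at most $e^{-\Lambda}$. Apply this with $s=(m/k)\|\bar x\|^2\le\Lambda\rho\mu$, and apply Chernoff's bound to $|S|$. It follows that $\Omega$ and the inequalities
$$|U_0|,\ \dots,\ |U_n|,\ |U|,\ \|\bar x_S\|^2\ \le\ 2\Lambda(1+\rho\mu)\tag{13}$$
all hold, except with probability at most $(2n+7)e^{-\Lambda}\le1/4N$.

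In that case $\Delta_1(x)=\Delta_2(x)$. Indeed, if $\rho\mu\ge1$, then $w=0$ and both equal $Z$. Otherwise (11) and (13) give $|U_j|,V_j\le K\Lambda$, so the right side of (12) equals $Uw$.

*Step 3: derivatives.* The following estimates hold on $\Omega$ for all $x$. Direct differentiation gives
$$\|\nabla\lambda_j^\pm\|^2+\|\nabla^2\lambda_j^\pm\|\le C\rho/m=C/\Lambda,\qquad|\partial_i\mu|\le C|\bar x_i|/k,\qquad\|\nabla^2\mu\|\le C/k .$$
Since $n+1\le\rho$, Lemma 6.1 yields
$$|Z|\le2\Lambda,\qquad\|\nabla Z\|\le C\sqrt\Lambda,\qquad\|\nabla^2Z\|\le C.\tag{14}$$
The derivatives of $w$ vanish unless $\rho\mu\le1$, so $\|\nabla w\|^2+\|\nabla^2w\|\le C\rho/k$. Also
$$|U|\le2m,\qquad\|\nabla U\|\le C\sqrt m,\qquad\|\nabla^2U\|\le C .$$
Since $m\rho\le k$, we obtain $\|\nabla^2\Delta_2\|\le1/c_1$ for an absolute $c_1\in(0,1]$.

*Step 4: the skeleton.* Let $H(t)=t^2$ for $|t|\le1$, and $H(t)=2|t|-1$ otherwise. Put
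$$F_0(x)=\frac{l\|x\|^2}2+\sum_iH(x_i),\qquad\Gamma(x)=\sum_iH(x_i)-c_1\Delta_2(x),\qquad\Delta=c_1\Delta_1 .$$
The gradient $\nabla\Gamma(x)=2\bar x-c_1\nabla\Delta_2(\bar x)$ is Lipschitz. Off the hyperplanes $|x_i|=1$, the Hessian of $\Gamma$ vanishes in the rows and columns with $|x_i|>1$. The remaining block has eigenvalues in $[1,3]$. Hence $\Gamma\in\mathcal S(0,4)$.

Apply Lemma 5.2 with $D'=4$, $b=1/16$ and $\tau=\|u\|^2/4l$. Here $u=c_1(v+\nabla Z(0))$. This vector is supported on $S$, because $\nabla\mu(0)=0$. By (14),
$$c_1^2m/4\le\|u\|^2\le4m .$$
Since $r^2\ge\rho$ and $\gamma\ge\Lambda$, we have $\|u\|^2\le4r^2\gamma L$. So the resulting problem $(\phi,\Delta)$ is admissible.

*Step 5: points satisfying (13) are hidden.* We have
$$y(x)=2\bar x-c_1\Big(w(\nabla U(x)-v)+(w-1)v+U\nabla w+\nabla Z(x)-\nabla Z(0)\Big).$$
The terms satisfy
$$\|\nabla U(x)-v\|\le C\|\bar x_S\|,\qquad(w-1)^2\le C\rho\mu,\qquad\|(U\nabla w)_S\|\le C\frac{m\rho}k\|\bar x_S\| .$$
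So (13) and (14) give $\|y(x)_S\|^2\le C(\Lambda+m\rho\mu)$. Since $u$ is supported on $S$,
$$\langle y(x),u\rangle\le\|u\|^2/8+2\|y(x)_S\|^2\le\|u\|^2/4+Cm\rho\mu .$$
On the other hand, $c_1\nabla\Delta_2$ is 1-Lipschitz, so $\|y(x)\|\ge\|\bar x\|$. Hence $lb\|y(x)\|^2\ge k\mu/8\kappa$. Since $\kappa m\rho\le c_0k$, condition (6) holds.

Consequently $\phi(x)=F_0(x)-c_1\Delta_2(x)=F_0(x)-\Delta(x)$. Moreover, by (11), (13) and (14),
$$\phi(x)\ge\|\bar x\|^2-2\Lambda(1+\rho\mu)-2\Lambda\ge-4\Lambda,\qquad\phi^*\le2\Lambda-\frac{\|u\|^2}{4l}\le2\Lambda-\frac{c_1^2\kappa m}{256}.$$
Thus $x$ is hidden with $\varepsilon=c\kappa m$. Since $m=\rho\Lambda$ and $\gamma\le C\Lambda\ln\rho$, Lemma 5.1 proves (1).

For (2), take instead $\Delta_1=\Delta_2=U$, $w\equiv1$, $Z\equiv0$ and $\gamma=2m$. The perturbation then has order 1, and $\|u\|^2\le4m\le4r^2\gamma L$. The estimates of Steps 3–5 remain valid and give $\varepsilon=c\kappa m$. □

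THEOREM 6.3. *There is an absolute $c>0$ such that, for $\kappa\ge2$ and $\Lambda=\ln(40kN)\le ck$,*
$$\mathcal E(k,r,N)\ge\frac{c\,\gamma}{\ln^5(2r)}\,\min\Big\{r^2\kappa,\ \sqrt{\frac{k\kappa}\Lambda},\ \frac k\Lambda\Big\}.$$

*Proof.* Put $\kappa'=\min\{\kappa,\ c_0k/(\rho_0^2\Lambda)\}$, which is at least 2 if $c$ is small. Since $\mathcal S(L/\kappa',L)\subset\mathcal S(l,L)$, and (2) persists when $l$ increases, we may use Lemma 6.2 with $\kappa'$. Let
$$X=\min\Big\{\frac{r^2}{16C_0^2\ln^4(2r)},\ \sqrt{\frac{c_0k}{\kappa'\Lambda}}\Big\}.$$
If $X\ge\rho_0$, apply part (1), with $\rho$ the largest power of 4 not exceeding $X$. Its hypothesis on $r$ holds because $\ln\rho\le2\ln(2r)$. If $X<\rho_0$, apply part (2) with $\rho=\rho_0$. In both cases
$$\mathcal E\ge\frac{c\gamma\kappa'X}{\ln(2r)}\ge\frac{c\gamma}{\ln^5(2r)}\min\Big\{r^2\kappa',\sqrt{\frac{k\kappa'}\Lambda}\Big\}.$$
This proves the claim if $\kappa'=\kappa$. Otherwise both entries of the last minimum are at least $ck/\Lambda$. □

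For the matching upper bound we use two known results on arbitrary perturbations over a ball of radius $R'$.

- Simulated annealing has expected error $O(k\gamma)$ after $k^{4.5}$ evaluations, up to logarithmic factors in their number [2, Corollary 1].
- Let $5\gamma\sqrt{k\kappa}<\varepsilon\le lR'^2$ and $\|x^*\|\le R'-\sqrt{\varepsilon/L}$. Then a two-point method achieves error $\varepsilon$ with probability $2/3$ after $O(k^2L^2R'^2/l\varepsilon)$ evaluations [3, Proposition IV.3].

Take $\varepsilon=6\gamma\sqrt{k\kappa}$ and $R'=R+\sqrt{\varepsilon/l}$. Combining these results with Theorems 3.2 and 6.3 gives the following.

COROLLARY 6.4. *Let $\kappa\ge2$ and $M=\min\{r^2\kappa,\sqrt{k\kappa},k\}$. There is $N_0$, polynomial in $k$, $\kappa$ and $LR^2/\gamma$, such that for $N\ge N_0$ with $\Lambda\le ck$,*
$$\frac{c\,\gamma M}{\Lambda\ln^5(2r)}\le\mathcal E(k,r,N)\le C\gamma M.\qquad\square$$

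## 7. Conclusion

For perturbations of fixed order, the factor $k$ in the estimates of [1] disappears once every coordinate receives its own difference step. As $k\to\infty$, the remaining error $\gamma(\kappa-1)r\cot(\pi/4r)$ cannot be reduced by any method with subexponentially many evaluations. This applies in particular to multistart, smoothing, annealing and covering methods.

Corollary 6.4 also shows where the structure stops helping. Up to logarithmic factors, perturbations of order about $(k/\kappa)^{1/4}$ are as hard as arbitrary ones. For $\kappa\ge k$ this is already true of order 1.

Two questions remain open. The first is whether the factor $\ln^5(2r)$ in Theorem 6.3 can be removed. The second concerns case (b) of Assumption 4.1, in which $F$ itself has order $r$. Theorem 4.3 gives a dimension-free error there, but our lower bounds do not apply to that class.
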